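\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{times,amsmath,amssymb,mathtools,cite}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\newtheorem{thm}{\bf Theorem}
\newtheorem{lem}{\bf Lemma}
\newtheorem{cor}{\bf Corollary}
\newtheorem{asm}{\bf Assumption}
\newtheorem{defn}{\bf Definition}
\newcommand{\cN}{\mathcal N}
\newcommand{\cG}{\mathcal G}
\newcommand{\cT}{\mathcal T}
\newcommand{\EE}{\mathbb E}
\newcommand{\defeq}{\vcentcolon=}
\DeclareMathOperator{\re}{Re}

\title{\LARGE\bf A Superpolynomial Limit on the Mean Stability of Linear
Distributed Observers with Local Gains over Random Directed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper establishes a step size limit for all linear distributed observers
whose gains depend on the network only within a fixed radius and a fixed time
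window. The observers may have any order and may use identifiers, a clock,
negative weights, and randomization. If $N_0$ agents cannot sense an unstable
mode, we construct one uniformly stochastically strongly connected directed
network on which every such observer has unbounded mean error, unless the step
size times the growth rate of the mode is $2^{-\Omega(\sqrt{N_0})}$. The graph
can be strongly connected at every step. Conversely, for a jointly detectable
plant and $N$ agents, a growth rate per step of $2^{-O(N)}$ can be tolerated.
The limit disappears if only almost sure convergence is required. It also
disappears if every time block is jointly connected and the gains may depend
on the last $N^2$ blocks.
\end{abstract}

\section{Introduction}

Consider the linear time-invariant plant $\dot x(t)=Ax(t)$ with
$x(t)\in\mathbb R^n$, and its discretization
\begin{equation}\label{eq:plant}
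x[k+1]=\Phi x[k],\quad y_i[k]=C_ix[k],\quad i\in\cN,
\end{equation}
where $\cN\defeq\{1,\ldots,N\}$ and $\Phi$ is either $I_n+\alpha A$ or
$e^{\alpha A}$. Agent $i$ measures $y_i[k]$, hears from its current neighbors
once per step, and must estimate $x[k]$. The step size $\alpha$ determines how
far the plant moves between two exchanges.

Do and Lee \cite{DL26} recently gave an observer for \eqref{eq:plant} that
converges almost surely over random directed networks. It needs no
commutativity condition on $A$, but it needs a small step size. Their bound on
$\alpha$ decreases at least exponentially in $N$, and they describe it as
conservative. We study how much of this restriction a better observer could
remove.

\subsection{Motivating Example}

Let $\Phi=\lambda$ be a scalar that only the first of three agents measures.
The links $2\leftrightarrow3$ and $2\to1$ are permanent. The links $1\to2$ and
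$1\to3$ switch, with indicators $a$ and $b$, so the graph is strongly
connected unless $a=b=0$. Take a linear observer of any order in which each
agent selects its gains from its current in-neighbor set. Let $\cT_{ab}$ be
the joint transition matrix of the plant and the observer. No row of it depends
on both $a$ and $b$. Hence
\begin{equation}\label{eq:toy}
\cT_{00}=\cT_{10}+\cT_{01}-\cT_{11}.
\end{equation}
Start the observer at zero. Under $\cT_{00}^k$, agent~2 is cut off from the
sensor and has error $-\lambda^kx[0]$. By \eqref{eq:toy}, this error is a
signed sum of the errors along $3^k$ sequences of strongly connected graphs.
One of them is at least $(|\lambda|/3)^k|x[0]|$ in magnitude.

Thus a connected network can imitate a disconnected one, here at the price of
a factor of three per step. We will show that a large network can do so at the
price of a factor of two every $2^{\Omega(\sqrt N)}$ steps.

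\subsection{Distributed Observer}

On a fixed strongly connected graph, linear distributed observers exist for
jointly observable plants, however unstable \cite{PM17,WM18}. Results for
switching graphs come with further conditions. The observer in \cite{WLMA19}
runs many iterations per sample on a strongly connected graph. Under
commutativity, \cite{KLS26} treats plants of polynomial growth over jointly
connected directed networks, and exponentially unstable plants when strongly
connected graphs recur. For undirected follower graphs, \cite{CLH26} permits
instability below a bound that depends on the network. The observer in
\cite{MRBS22} handles every jointly observable plant, but it selects its
updates by freshness indices that are relayed through the whole network.

Much less is known about what is impossible. Exponential convergence times are
known for particular averaging rules \cite{OT13,CFN15}, and a quadratic lower
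bound is known for smooth averaging rules without memory \cite{OT11}. These
results leave room for auxiliary states, identifiers, and over-relaxation, and
they lead to the following question: \emph{can some linear observer with
locally determined gains work on all time-varying strongly connected networks
with a step size that is only polynomially small in $N$?}

\subsection{Main Contribution}

The answer is negative, both for the worst-case error and for the mean error.
We allow the gains to be arbitrary functions of the links within $R$ hops
during the last $W$ time blocks (Definition~\ref{def:local}). Suppose that
$N_0$ agents cannot sense a mode $e^{\sigma t}$ with $\re\sigma>0$.
Theorem~\ref{thm:main} gives one directed network, satisfying the connectivity
condition of \cite{DL26} with any prescribed block length $B$ and probability
$q$, on which a bounded mean error requires
\begin{equation}\label{eq:intro}
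\alpha\re\sigma\le\frac qB\,2^{-c\sqrt{N_0}}.
\end{equation}
Here $N_0$ is sufficiently large and $c>0$ depends only on $R$ and $W$. To our
knowledge, this is the first superpolynomial limit that holds for linear
observers of arbitrary order with identifiers and signed gains. It implies
corresponding limits for linear average consensus and, under joint
connectivity, for continuous-time observers with arbitrarily high local gains.

Theorem~\ref{thm:converse} shows that the factor $q/B$ is the right one and
that the exponent cannot exceed $O(N)$. It also shows that the bound on $W$
cannot be dropped, and that the mean cannot be replaced by almost sure
convergence. We do not close the gap between $\sqrt N$ and $N$.

The proof constructs a signed measure on graph sequences that cancels every
route from a sensor to one chosen agent. Such certificates are known as dual
polynomials in complexity theory, and our basic measures are modeled on the
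dual for the OR function \cite{Sp08} and on hardness amplification
\cite{BT15}. Chains with backward links are a classical way of slowing down a
random walk. The new ingredient is a hierarchy of time scales in which
cancellation at one scale hides the switching at the next.

Section~\ref{sec:model} gives the model and the results,
Section~\ref{sec:proof} proves Theorem~\ref{thm:main}, and
Section~\ref{sec:cons} derives its consequences. The appendices prove the
lemmas and Theorem~\ref{thm:converse}.

\textit{Notation:} For vectors and matrices, $\|\cdot\|$ is the Euclidean or
spectral norm, and $\rho(\cdot)$ is the spectral radius. A signed measure
$\mu$ on a finite set has \emph{mass} $\sum_\theta\mu(\theta)$ and \emph{norm}
$\|\mu\|\defeq\sum_\theta|\mu(\theta)|$. Both are multiplicative under the
product $\otimes$ of measures. The point mass at $\theta$ is $\delta_\theta$.

\section{Distributed Observer Model}\label{sec:model}

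Let $w_{ij}^k\in\{0,1\}$ indicate whether the link $j\to i$ is present at step
$k$. These links form the graph $\cG[k]$, with in-neighbor sets $\cN_i[k]$. A
\emph{network} is a random process $\{\cG[k]\}_{k\ge0}$. Given $B\in\mathbb N$,
a \emph{block} is a set of steps $\{mB,\ldots,(m+1)B-1\}$. We call a block
\emph{connected} if the union of its graphs is strongly connected.

\begin{defn}[\cite{DL26}]
Let $q\in(0,1]$. A network is uniformly stochastically strongly connected with
parameters $B$ and $q$, or $(B,q)$-USSC, if each block is connected with
conditional probability at least $q$ given all earlier graphs.
\end{defn}

For $q=1$ this is uniform joint strong connectivity. For $B=q=1$, every
$\cG[k]$ is strongly connected.

The \emph{footprint} of a network is the graph of all links that occur with
positive probability. Distances are measured in the footprint, ignoring
directions. For integers $R,W\ge0$, the \emph{$(R,W)$-view} of agent $i$ at
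step $k$ consists of the variables $w_{ab}^r$ such that $a$ or $b$ is within
distance $R$ of $i$, and $r\le k$ lies in the current block or in one of the
$W$ blocks before it. The $(0,0)$-view already contains the current
in-neighbors and out-neighbors of $i$, with their labels.

\begin{defn}\label{def:local}
An $(R,W)$-local linear observer is a system
\begin{equation}\label{eq:obs}
\begin{aligned}
z_i[k+1]&=\sum_{j\in\cN_i[k]\cup\{i\}}
\bigl(F_{ij}^kz_j[k]+G_{ij}^ky_j[k]\bigr),\\
\hat x_i[k]&=H_iz_i[k],
\end{aligned}
\end{equation}
with states $z_i$ of any finite dimension. The gains $F_{ij}^k$ and $G_{ij}^k$
are arbitrary measurable functions of $i$, $j$, $k$, the $(R,W)$-view of agent
$i$ at step $k$, and a random seed that is independent of the network.
\end{defn}

The design may be centralized and may use the plant, all output matrices, and
the law of the network. The seed models both private and shared randomness.
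With all $z_i[0]=0$, define the error matrices $E_i[k]$ by
\[
\hat x_i[k]-x[k]=E_i[k]x[0].
\]
Any other fixed initialization only adds a term that does not depend on
$x[0]$.

\begin{asm}\label{asm:blind}
There is a unit vector $v\in\mathbb C^n$ with $\Phi v=\lambda v$ such that
$C_iv=0$ for $N_0$ of the agents. The integer $L\ge1$ satisfies
\begin{equation}\label{eq:size}
260(R+1)L^2+12(W+1)L\le N_0.
\end{equation}
\end{asm}

We call these $N_0$ agents \emph{blind}. The assumption is compatible with
joint observability. For example, one agent may measure the whole state while
the other $N-1$ are blind. Our main result is the following.

\begin{thm}\label{thm:main}
Let Assumption~\ref{asm:blind} hold, let $B\in\mathbb N$ and $q\in(0,1]$, and
set $\varepsilon\defeq q/(B2^L)$. There exist a $(B,q)$-USSC network and an
agent $o$ such that every $(R,W)$-local linear observer satisfies
\begin{equation}\label{eq:main}
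\EE\|E_o[k]\|\ge\tfrac14\bigl(2^{-\varepsilon}|\lambda|\bigr)^k,
\quad\forall k\ge0.
\end{equation}
In particular, if $Av=\sigma v$ with $\re\sigma>0$, then $\EE\|E_o[k]\|$ grows
exponentially unless
\begin{equation}\label{eq:step}
\alpha\re\sigma\le\frac{q}{B\,2^L}.
\end{equation}
\end{thm}

The network is chosen before the observer. When $B=q=1$, a measurement can be
flooded to all agents in $N-1$ steps. Nevertheless, for $2^L$ steps, no
observer in the class improves on the open-loop growth $|\lambda|^k$ by more
than a factor of eight.

The next result delimits Theorem~\ref{thm:main}. Its proof is in
Appendix~\ref{app:converse}.

\begin{thm}\label{thm:converse}
Let $(C,\Phi)$ be detectable, where $C$ stacks $C_1,\ldots,C_N$, and fix $B$
and $q$. The following statements hold for every initial condition.
\begin{enumerate}
\item If $\rho(\Phi)\le\exp\bigl(q/(6NB2^N)\bigr)$, there is a deterministic
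$(0,0)$-local linear observer whose errors converge to zero exponentially in
mean on every $(B,q)$-USSC network.
\item For any $\rho(\Phi)$, there is a randomized $(0,0)$-local linear
observer whose errors converge to zero exponentially, almost surely, on every
$(B,q)$-USSC network.
\item For any $\rho(\Phi)$, there is a deterministic $(0,N^2)$-local linear
observer whose errors converge to zero exponentially, uniformly over all
$(B,1)$-USSC networks.
\end{enumerate}
\end{thm}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We write $\hat x_o[k]$ as a sum over walks through the network. A walk that
sees only one of several parallel switching links can be canceled, as in
\eqref{eq:toy}. The network is arranged so that a walk can see two such links
only by quickly crossing a part that switches twice as fast. In that case we
cancel it in a faster part.

\subsection{Network Construction: The Footprint}

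We use two special agents $s$ and $o$, and three building blocks.
\begin{itemize}
\item A \emph{gate} from an agent $a$ to an agent $b$ consists of a
\emph{switching link} $u\to u'$ and four directed paths of length $R+1$:
\[
a\rightsquigarrow u,\qquad u\rightsquigarrow s,\qquad
o\rightsquigarrow u',\qquad u'\rightsquigarrow b.
\]
The \emph{agents of the gate} are $u$, $u'$, and the $4R$ interior vertices of
these paths. They are used nowhere else.
\item A \emph{stage} consists of two \emph{hubs} $a$ and $b$, and five gates
from $a$ to $b$.
\item A \emph{lock} consists of $h\defeq L+5$ stages in series, where the exit
hub of each stage is the entrance hub of the next.
\end{itemize}
Take locks $\Lambda_\ell$ and $\Lambda'_\ell$ for $1\le\ell\le L$, and a single
\emph{central stage} $\Lambda_{L+1}$. The subscript is called the
\emph{level}. Arrange them in the chain
\[
s,\ \Lambda_1,\ldots,\Lambda_L,\ \Lambda_{L+1},\
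\Lambda'_L,\ldots,\Lambda'_1,\ o,
\]
and join the exit of each member to the entrance of the next by a
\emph{connector}, which is a directed path of length $3W+4$. Add the link
$o\to s$.

There are $2L(L+5)+1\le13L^2$ stages and $2L+2$ connectors. The number of
agents used is therefore at most
\[
13L^2(20R+11)+(2L+3)+(2L+2)(3W+3),
\]
which is at most $N_0$ by \eqref{eq:size}. We choose all of them to be blind.
Each remaining agent is called \emph{external} and is linked to $s$ in both
directions.

The agents within distance $R$ of an endpoint of a switching link are exactly
the agents of its gate. Hence each view contains at most one switching link.

Suppose that we delete some switching links but keep at least one in every
stage. The chain and the link $o\to s$ then form a cycle through all hubs and
connectors. Each agent of a gate lies on a path $a\rightsquigarrow
u\rightsquigarrow s$ or $o\rightsquigarrow u'\rightsquigarrow b$, whose ends
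are on this cycle. The graph is thus strongly connected.

A walk \emph{crosses} a lock if it uses a switching link in each stage of that
lock.

\begin{lem}\label{lem:geometry}
The following hold for directed walks in this graph.
\begin{enumerate}
\item A walk from an external agent to $o$ uses a switching link of the
central stage.
\item A walk between agents of two different gates of one level-$\ell$ stage
traverses a whole connector. If $\ell\ge2$, it crosses a lock of level
$\ell-1$ and traverses a whole connector afterwards.
\end{enumerate}
\end{lem}
\begin{proof}
See Appendix~\ref{app:geometry}.
\end{proof}

\subsection{Network Construction: The Switching Law}

Each block is declared \emph{active} with probability $q$, independently of
the others. Inactive blocks contain no links. In an active block, every link
is \emph{scheduled} at one step, as follows. If $B\le2$, all links are
scheduled at the first step. If $B\ge3$, we color the agents with three colors
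so that adjacent agents differ, and schedule a link at the $c$th step when its
tail has color $c$.\footnote{Give color 1 to $s$ and the hubs, color 2 to $o$,
the agents $u$, and the external agents, and color 3 to the agents $u'$. Every
other agent has two neighbors and can be colored greedily. This schedule is
needed only for Corollary~\ref{cor:ct}.} In both cases, at most three steps of
a block carry links.

A \emph{round} consists of an active block and the inactive blocks immediately
before it. Starting from the first round, group the rounds into
\emph{level-$\ell$ epochs} of $2^{\ell-1}$ rounds, for $1\le\ell\le L+1$.
During each level-$\ell$ epoch, each level-$\ell$ stage has a constant
\emph{state}, which is a nonempty set $\theta\subseteq\{1,\ldots,5\}$ of
\emph{open} gates. A link is present exactly when it is scheduled, except that
the switching links of gates that are not open are absent. Every active block
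is then connected.

It remains to choose the law of the states. On the states of one stage in one
epoch, define
\[
U\defeq\frac15\sum_{g=1}^5\delta_{\{g\}},\quad
Z\defeq\frac15\delta_{\{1,\ldots,5\}},\quad V\defeq U-Z.
\]
The signed measure $V$ has mass $4/5$ and norm $6/5$. It is supported on
nonempty sets, and yet
\begin{equation}\label{eq:V}
V(\{\theta:g\in\theta\})=0\quad\text{for every gate }g.
\end{equation}
Thus $V$ makes the stage look closed to anyone who inspects only one gate. For
one stage in two consecutive epochs, set
\[
D\defeq U\otimes U-V\otimes V=U\otimes Z+Z\otimes U-Z\otimes Z.
\]
For the $h$ stages of a lock in two consecutive epochs, set
\begin{equation}\label{eq:nu}
\nu\defeq\frac{(U\otimes U)^{\otimes h}-D^{\otimes h}}{1-(9/25)^h}.
\end{equation}
Finally, define $\mu$ on all states within one level-$(L+1)$ epoch as a
product. It has one factor $\frac54V$ for the central stage. For each lock, of
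level $\ell$ say, it has one factor $\nu$ for each level-$(\ell+1)$ epoch.

\begin{lem}\label{lem:norm}
The measure $\nu$ is a linear combination of products over the $h$ stages,
each of which has a factor $V\otimes V$. The measure $\mu$ has mass $1$ and
norm at most $2$.
\end{lem}
\begin{proof}
See Appendix~\ref{app:norm}.
\end{proof}

We draw the states of successive level-$(L+1)$ epochs independently from the
probability distribution $|\mu|/\|\mu\|$, and independently of which blocks
are active. Since the activity of a block is independent of all earlier
graphs, the resulting network is $(B,q)$-USSC.

\subsection{Error Dynamics: Cancellation of All Walks}

Fix $k$, the seed, and the set of active blocks. The graphs before step $k$
are then functions of the states. Let $\kappa$ be the number of active blocks
that meet $\{0,\ldots,k-1\}$. Only the first
$K\defeq\lceil\kappa/2^L\rceil$ epochs of level $L+1$ matter, and we equip
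their states with the measure $\mu^{\otimes K}$.

Take $x[0]=v$ and $z_i[0]=0$. Set $F_{ij}^r=0$ and $G_{ij}^r=0$ whenever
$j\notin\cN_i[r]\cup\{i\}$. With this convention, the gains are still
functions of the view of $i$. Iterating \eqref{eq:obs} gives
$\hat x_o[k]=\sum_\pi f_\pi$, where
\begin{equation}\label{eq:weight}
f_\pi\defeq H_oF^{k-1}_{i_ki_{k-1}}\cdots F^{\tau+1}_{i_{\tau+2}i_{\tau+1}}
G^\tau_{i_{\tau+1}i_\tau}y_{i_\tau}[\tau]
\end{equation}
and $\pi=(i_\tau,\ldots,i_k)$ ranges over sequences with $0\le\tau<k$ and
$i_k=o$. Blind agents have zero output. We may therefore restrict the sum to
\emph{timed walks}: sequences in which $i_\tau$ is external and, at each step
$r$, either $i_{r+1}=i_r$ or the link $i_r\to i_{r+1}$ is scheduled at step
$r$. This finite family does not depend on the states.

Let $g$ be a gate of level $\ell$ and let $I$ be a level-$\ell$ epoch. We say
that $\pi$ \emph{reads $g$ in $I$} if $i_{r+1}$ is an agent of $g$ for some
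step $r$ that lies in $I$ or in the $W$ blocks after $I$. The factor of step
$r$ in \eqref{eq:weight} is a function of the view of $i_{r+1}$. This gives
two properties.
\begin{itemize}
\item[(P1)] The weight $f_\pi$ depends on whether $g$ is open in $I$ only if
$\pi$ reads $g$ in $I$.
\item[(P2)] If $\pi$ uses the switching link of $g$ at a step in $I$, then it
reads $g$ in $I$, and $f_\pi=0$ unless $g$ is open in $I$.
\end{itemize}

\begin{lem}\label{lem:hide}
If a timed walk reads two different gates of one level-$\ell$ stage in the
same level-$\ell$ epoch $I$, then $\ell\ge2$ and the walk crosses a lock of
level $\ell-1$ using only steps in $I$.
\end{lem}
\begin{proof}
See Appendix~\ref{app:hide}.
\end{proof}

We claim that every timed walk satisfies
\begin{equation}\label{eq:cancel}
\int f_\pi\,d\mu^{\otimes K}=0.
\end{equation}
Let $\ell\le L$ be the smallest level such that $\pi$ crosses some
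level-$\ell$ lock $\Lambda$ within a single level-$(\ell+1)$ epoch $J$. If
there is no such level, set $\ell\defeq L+1$. In either case $\pi$ crosses no
lock of level $\ell-1$ within a level-$\ell$ epoch. By Lemma~\ref{lem:hide},
it reads at most one gate of each level-$\ell$ stage in each level-$\ell$
epoch.

Suppose that $\pi$ uses the switching link of a gate $g$ of a level-$\ell$
stage during a level-$\ell$ epoch $I$. Let $\theta$ be the state of that stage
in $I$, and fix all other states. By (P1) and (P2), $f_\pi$ is a constant
vector times the indicator of $g\in\theta$. Hence \eqref{eq:V} gives
\begin{equation}\label{eq:one}
\int f_\pi\,dV(\theta)=0.
\end{equation}

If $\ell=L+1$, the walk uses a switching link of the central stage by
Lemma~\ref{lem:geometry}. The corresponding factor of $\mu^{\otimes K}$ is
$\frac54V$, so \eqref{eq:one} proves \eqref{eq:cancel}.

If $\ell\le L$, expand the factor $\nu$ that belongs to $\Lambda$ and $J$ as
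in Lemma~\ref{lem:norm}. In each term, some stage of $\Lambda$ carries the
measure $V$ in both halves of $J$. The walk uses a switching link of that
stage in one of the halves. By \eqref{eq:one}, each term contributes zero.
This proves \eqref{eq:cancel}.

Now sum \eqref{eq:cancel} over $\pi$. Since $\mu^{\otimes K}$ has mass one,
\[
\int E_o[k]v\,d\mu^{\otimes K}
=\int\bigl(\hat x_o[k]-\lambda^kv\bigr)\,d\mu^{\otimes K}=-\lambda^kv.
\]
The actual law of the states is $|\mu|^{\otimes K}/\|\mu\|^K$. Taking norms
and using $\|\mu\|\le2$, we obtain
\[
\EE\bigl[\|E_o[k]\|\bigm|\text{seed, active blocks}\bigr]
\ge2^{-K}|\lambda|^k.
\]
We have $\EE K\le1+q\lceil k/B\rceil/2^L\le2+\varepsilon k$. Jensen's
inequality now yields \eqref{eq:main}.

Finally, both discretizations satisfy $|\lambda|\ge1+\alpha\re\sigma$, and
$2^\varepsilon\le1+\varepsilon$ because $0<\varepsilon\le1$. If
\eqref{eq:step} fails, then $2^{-\varepsilon}|\lambda|>1$. This completes the
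proof.\hfill$\square$

\subsection{Parameter Selection}

Condition \eqref{eq:size} holds with
\[
L=\left\lfloor\min\left\{\sqrt{\frac{N_0}{520(R+1)}},\
\frac{N_0}{24(W+1)}\right\}\right\rfloor,
\]
provided that this number is positive. For fixed $R$ and $W$, this gives
\eqref{eq:intro}. The limit remains superpolynomial in $N_0$ as long as
$R=o(N_0/\log^2N_0)$ and $W=o(N_0/\log N_0)$.

As an example, take $\dot x=\sigma x$ with $\sigma>0$, one sensing agent,
$R=W=0$, and $N\ge273$. Let $\alpha^\star$ be the supremum of the step sizes
for which some observer converges in mean on all $(B,q)$-USSC networks. The
two theorems give
\[
\frac{1}{6N2^N}\le\frac{B\sigma\alpha^\star}{q}
\le2^{-\lfloor\sqrt{(N-1)/272}\rfloor}.
\]
The constants have not been optimized. The upper bound describes the scaling
in $N$ and is weak for small networks.

\subsection{Comparison with \cite{DL26} and \cite{MRBS22}}

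The observer in \cite{DL26} has the form \eqref{eq:obs}, where $z_i$ collects
the local estimate and the buffer copies. Its gains depend on the activations
of agent $i$ and on its in-neighbor sets since its last buffer reset. This
memory is random and unbounded, but Theorem~\ref{thm:main} still yields a
bound.

Suppose that the activations are independent of the network, and that each
agent resets with conditional probability at least $p>0$ at each step. Choose
an even $W\ge2$ with $N(1-p)^{BW/2}\le q2^{-L-1}$, and let
Assumption~\ref{asm:blind} hold with $R=0$. Divide time into groups of $W/2$
blocks. The probability that every agent resets in every group completed
before step $k$ is at least
\[
(1-q2^{-L-1})^{k/B}\ge2^{-\varepsilon k}.
\]
For each such activation sequence, the gains before step $k$ are
$(0,W)$-local. Conditioning on the activations gives
\[
\EE\|E_o[k]\|\ge\tfrac14\bigl(2^{-2\varepsilon}|\lambda|\bigr)^k.
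\]
For fixed $p$ and $q$ we can take $W=O(L+\log N)$, so $L$ is of order
$\sqrt N$ when a fixed fraction of the agents is blind. Changing the weights
or projections, or adding linear states, does not affect this conclusion. It
concerns the mean error, whereas \cite{DL26} studies almost sure convergence.
For the latter notion, Theorem~\ref{thm:converse} removes the step size
restriction, at the cost of a centralized design of high order.

The freshness indices of \cite{MRBS22} depend on links arbitrarily far from
the agent, so that observer is outside Definition~\ref{def:local}. The same
holds for gains computed from exchanged covariance matrices, and for the
normalization in ratio consensus. Theorem~\ref{thm:main} shows that no number
of linear states with local gains can replace such information.

\section{Consequences}\label{sec:cons}

For time-invariant designs, a deterministic periodic network already causes
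instability.

\begin{cor}
Let Assumption~\ref{asm:blind} hold with $W=0$, and let $B=q=1$ and
$|\lambda|>2^\varepsilon$. Suppose that a deterministic $(R,0)$-local linear
observer has an error system $e[k+1]=\cT(\cG[k])e[k]$, where $e[0]$ is linear
in the initial states and $\hat x_o-x$ is a fixed linear function of $e$. Then
this system is exponentially unstable along some periodic sequence of strongly
connected graphs.
\end{cor}
\begin{proof}
By \eqref{eq:main}, the finitely many matrices $\cT(\cG)$ that occur in our
network have joint spectral radius greater than one. For a finite set of
matrices, the joint spectral radius is the supremum of $\rho(P)^{1/k}$ over
all $k$ and all products $P$ of length $k$ \cite{BW92}. Hence some product has
$\rho(P)>1$, and we repeat its graphs periodically.
\end{proof}

Under joint connectivity, high gain does not remove the limit. In the next
statement, $\alpha$ is the dwell time of the network.

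\begin{cor}\label{cor:ct}
Let Assumption~\ref{asm:blind} hold with $R\ge1$, $\Phi=e^{\alpha A}$, and
$Av=\sigma v$, and let $B\ge3$. On $[k\alpha,(k+1)\alpha)$, let
\[
\dot z_i=\sum_{j\in\cN_i[k]\cup\{i\}}
\bigl(F_{ij}(t)z_j+G_{ij}(t)C_jx(t)\bigr),
\]
and $\hat x_i=H_iz_i$. Suppose that the gains are integrable on this interval
and are determined by $k$, the seed, and the $(R-1,W)$-view of agent $i$. Then
\eqref{eq:main} holds at the times $k\alpha$, on the same network.
\end{cor}
\begin{proof}
Because of the coloring, an agent that sends at step $k$ has no in-neighbors
at that step. Take $x(t)=e^{\sigma t}v$ and integrate over the interval, first
for the senders and then for the other agents. The result has the form
\eqref{eq:obs}, with gains determined by the $(R-1,W)$-views of $i$ and its
in-neighbors, and hence by the $(R,W)$-view of $i$. The matrices $G_{ij}^k$
may be complex, which does not affect Section~\ref{sec:proof}.
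\end{proof}

The last consequence concerns averaging, where there is no plant.

\begin{cor}
Let \eqref{eq:size} hold with $N_0=\lfloor N/2\rfloor$ and $L\ge1$, and let
$B=1$. Consider a deterministic $(R,W)$-local protocol \eqref{eq:obs} with
$z_i[0]=0$ and constant inputs $y_i\in[0,1]$. Suppose that at step $k$ all
outputs are within $\eta$ of the average input, for all inputs and all
sequences of strongly connected graphs. Then $k\ge2^L\log_2(1/(8\eta))$.
\end{cor}
\begin{proof}
Give input $0$ to $N_0$ agents and input $1$ to the others. The average is
$\bar y\ge1/2$. Dividing the outputs by $\bar y$ gives an observer for
$\Phi=1$ with $C_i\in\{0,1\}$ and $|E_o[k]|\le2\eta$. Apply \eqref{eq:main}
with $q=1$.
\end{proof}

\section{Conclusion}

We showed that, when many agents are blind to an unstable mode, linear
observers with local gains need a superpolynomially small step size to keep
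the mean error bounded on time-varying directed networks. This holds at every
observer order, and even if the graph is always strongly connected. Two
quantitative questions remain open: the exact exponent between $\sqrt N$ and
$N$, and the memory length, between about $N/\log N$ and $N^2$ blocks, at
which the superpolynomial limit disappears. Our construction relies on one-way
links and says nothing about undirected networks.

\appendices

\section{Proof of Lemma~\ref{lem:geometry}}\label{app:geometry}

Call a walk \emph{forward} if it avoids the external agents, the links into
$s$, and the links out of $o$. A forward walk can enter a gate only from its
entrance hub, and can leave it only to its exit hub. Between these two hubs it
must use a switching link. Consequently, a forward walk follows the order of
the chain. It traverses every connector and passes through a switching link of
every stage that lies strictly between its ends. It cannot join two different
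gates of one stage.

1) External agents are linked only to $s$. Consider the first visit of the
walk to $o$ and the last visit to $s$ before it. The piece between them is
forward, so it uses a switching link of the central stage.

2) The walk is not forward, so it visits $s$ or $o$.

Suppose that it visits $o$. Take the piece that ends at the first visit to $o$
and starts at the last earlier visit to $s$, or at the beginning of the walk
if there is no such visit. This piece is forward. If $\ell\ge2$, then $s$ and
all level-$\ell$ stages precede $\Lambda'_{\ell-1}$, so the piece crosses that
lock. For every $\ell$, it ends by traversing the connector into $o$.

Suppose that the walk does not visit $o$. The piece after its last visit to
$s$ is forward and ends in a stage of level $\ell$. It crosses
$\Lambda_{\ell-1}$ if $\ell\ge2$, and then traverses the connector into
$\Lambda_\ell$.\hfill$\square$

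\section{Proof of Lemma~\ref{lem:norm}}\label{app:norm}

The numerator of \eqref{eq:nu} equals
$(V\otimes V+D)^{\otimes h}-D^{\otimes h}$. Expanding the first power proves
the first assertion.

The measure $D$ has mass $1-(4/5)^2=9/25$, so $\nu$ has mass one. So do
$\frac54V$ and $\mu$. Moreover,
$\|D\|\le\frac15+\frac15+\frac1{25}<\frac12$, and therefore
\[
\|\nu\|\le\frac{1+2^{-h}}{1-2^{-h}}\le\exp(3\cdot2^{-h}).
\]
The number of factors $\nu$ in $\mu$ is
$2\sum_{\ell=1}^L2^{L-\ell}<2^{L+1}$, and $\|\frac54V\|=\frac32$. With
$h=L+5$, we obtain $\|\mu\|\le\frac32e^{3/16}<2$.\hfill$\square$

\section{Proof of Lemma~\ref{lem:hide}}\label{app:hide}

Let the two readings occur at steps $r<r'$. The piece
$(i_{r+1},\ldots,i_{r'+1})$ joins the two gates, and all of its moves occur in
$I$ or in the $W$ blocks after $I$. By Lemma~\ref{lem:geometry}, it traverses
a connector, and for $\ell\ge2$ it does so after crossing a lock of level
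$\ell-1$.

The connector takes $3W+4$ moves. At most three steps of a block carry links,
so at most $3W$ of these moves occur after $I$. Hence at least four occur in
$I$. A level-1 epoch contains only one active block, so $\ell\ge2$. The
crossing of the lock comes after step $r$ and before these four moves. Since
$I$ is an interval and $r\ge\min I$, the crossing lies in $I$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:converse}}\label{app:converse}

\emph{Reduction to relaying.} Let the columns of $M_j$ be an orthonormal basis
of the orthogonal complement of the unobservable subspace of $(C_j,\Phi)$.
Then $\xi_j\defeq M_j^\top x$ obeys $\xi_j[k+1]=\bar\Phi_j\xi_j[k]$ with
$\rho(\bar\Phi_j)\le\rho(\Phi)$, and it is observable from $y_j$. A deadbeat
observer gives agent $j$ an estimate $\hat\xi_j[k]$ that is exact for
$k\ge n$.

Let $\Pi$ be the orthogonal projector onto $\bigcap_j\ker M_j^\top$, and
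choose matrices $K_j$ with $I_n-\Pi=\sum_jK_jM_j^\top$. By detectability,
$\Pi\Phi\Pi$ is Schur. Given estimates $\hat\xi_{i|j}$ of all $\xi_j$, agent
$i$ forms $\chi_i\defeq\sum_jK_j\hat\xi_{i|j}$ and runs
\[
\zeta_i[k+1]=\Pi\Phi\bigl(\Pi\zeta_i[k]+\chi_i[k]\bigr),\quad
\hat x_i=\zeta_i+\chi_i.
\]
The error $\zeta_i-\Pi x$ is the state of a Schur system driven by the errors
$\hat\xi_{i|j}-\xi_j$. It thus suffices to relay $\xi_j$, for one fixed $j$.

\emph{Registers and traces.} Each agent $i\ne j$ keeps registers $v_i^S$,
where $S$ ranges over a finite index set, and uses one fixed register as
$\hat\xi_{i|j}$. All registers of agent $j$ equal $\hat\xi_j$. At step $k$, a
\emph{rule} assigns to each pair $(i,S)$ a pair $(i',S')$ with
$i'\in\cN_i[k]\cup\{i\}$, and the update is
\[
v_i^S[k+1]=\bar\Phi_jv_{i'}^{S'}[k].
\]
Time is divided into windows of $T$ steps. As part of the last step of a
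window, each agent overwrites all of its registers with one common value,
specified below.

Following the assignments backward from the end of a window gives the
\emph{trace} of a register. In windows that start after step $n$, a register is
exact before the overwriting if its trace reaches $j$. Once all registers are
exact, they remain so.

A \emph{journey} from $i_0$ to $i_d$ consists of agents $i_0,\ldots,i_d$ and
steps $k_1>\cdots>k_d$ with $i_c\in\cN_{i_{c-1}}[k_c]$. Going backward in
time, each connected block adds at least one agent to the set reachable from
$i_0$ by journeys, until this set is $\cN$.

\emph{Part 1).} Let $T\defeq B\lceil2N/q\rceil\le3NB/q$, and call a window
\emph{good} if it contains $N-1$ connected blocks. The conditional mean of the
number of blocks needed to collect that many is at most $(N-1)/q$. By Markov's
inequality, each window is good with conditional probability at least $1/2$.

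The indices are the subsets $S\subseteq\cN$. If $\cN_i[k]\cap S$ is nonempty,
let $i'$ be its smallest element and let $S'\defeq S\setminus\{i'\}$.
Otherwise, let $(i',S')\defeq(i,S)$. The common value at the end of a window
is the average of the $2^N$ registers.

We claim that, in a good window, each agent $i\ne j$ has a register whose
trace reaches $j$. Take a journey from $i$ to $j$ in the window with $d$
minimal. Its agents are distinct, and we set $S\defeq\{i_1,\ldots,i_d\}$.
Suppose that the trace is at $i_c$ with index $\{i_{c+1},\ldots,i_d\}$, having
arrived through a step at least $k_c$ if $c\ge1$. Since
$i_{c+1}\in\cN_{i_c}[k_{c+1}]$, it moves again at a step at least $k_{c+1}$.
If it moved to $i_b$ with $b>c+1$, then the trace so far, followed by the rest
of the journey from $i_b$, would be a shorter journey. Hence it moves to
$i_{c+1}$, and the claim follows by induction.

Let $k_0>n$ be the start of a window. At step $k\ge k_0$, every register error
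is $\bar\Phi_j^{k-k_0}$ times a nonnegative combination of the errors at $k_0$
of the agents other than $j$. By the claim, the total weight of this
combination is at most $(1-2^{-N})^m$, where $m$ counts the good windows
completed since $k_0$. The mean of this bound is at most
$(1-2^{-N-1})^{\lfloor(k-k_0)/T\rfloor}$. Exponential convergence in mean
follows from
\[
\rho(\Phi)^T(1-2^{-N-1})\le e^{2^{-N-1}}(1-2^{-N-1})<1.
\]

\emph{Part 2).} Keep the same rule, but let each agent take as its common
value one of its registers, drawn uniformly and independently. Copying in
place of averaging is the mechanism of the voter model \cite{HL75}. In each
window after $k_0$, with conditional probability at least
$\frac12\,2^{-N^2}$, the window is good and every agent draws an exact
register. Almost surely this happens in some window, and the relay is exact
from then on.

\emph{Part 3).} Let $T\defeq N^2B$. An index $S$ is now a table. For each
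agent in some set $X$, it records the in-neighbor sets of that agent over an
initial part of the window.

To apply the rule to $(i,S)$ at step $k$, first enter the true record of agent
$i$ up to step $k$, which puts $i$ in $X$. The result is $S'$. Among the
journeys from $i$ that use recorded links at steps at most $k$ and stop at
their first agent outside $X$, choose one whose final step is largest. Let
$i'$ be the agent to which it moves at step $k$. Let $i'\defeq i$ if it does
not move at that step or if no such journey exists. This rule is
$(0,N^2)$-local. The common value at the end of a window is the register of
the empty table.

Along the trace of that register, $X$ is the set of visited agents, and the
table holds their true records for all steps that remain to be traced. After
each move, the rest of the chosen journey is still available. The trace
therefore leaves $X$ as quickly as any journey can. All blocks are connected,
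so this takes at most $|X|$ full blocks in addition to the current one. Since
$\sum_{m=1}^{N-1}(m+1)\le N^2$, the trace reaches $j$ within the window.

All registers are thus exact from a fixed step onward. Only finitely many
graph sequences are possible before that step, so the convergence of
$\hat x_i-x$ is uniform.\hfill$\square$

\end{document}
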